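# REAL CONCEPT DRIFT SAVES A FACTOR OF THE DIMENSION: OPTIMAL MEMORY RATES FOR CONTINUAL LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Under real concept drift, labels change from task to task while the input distribution stays fixed. We ask how much memory this fixed distribution saves. Consider linear predictors in $\mathbb R^p$, a smooth convex loss, and tasks whose optima lie within $\delta$ of a common center. A learner carries $M$ vectors' worth of bits between tasks and must estimate the result of joint training. If the input distribution may change, memory $M\ll p$ leaves a squared error of order $\delta^2$, as if nothing were remembered. We show that under real concept drift the optimal memory term is $\delta^2/M$, up to logarithms, even when the input distribution is unknown. It is attained by storing small teachers that annotate the inputs of later tasks. For each larger polynomial budget, $p^{m-1}\le M\ll p^m$ with $m\ge2$, the two rates become $\delta^{2m}p/M$ and $\delta^{2m}/M$. The lower bounds hold separately for each loss that satisfies a derivative condition. For canonical losses, such as least squares and logistic regression, two vectors already attain the oracle rate under real concept drift.

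## 1 INTRODUCTION

A replay buffer spends almost all of its space on inputs: a stored example consists of $p$ covariates and one label. This is reasonable when old inputs will not be seen again. Under real concept drift, however, every new task supplies fresh inputs from the old distribution.

Our starting point is *Online Continual Learning under Real Concept Drift: A Statistical Perspective* (Anonymous, n.d.), which combines a reservoir buffer with regularization toward a common center. The equality of the input distributions is part of its problem statement but plays no role in its analysis, where the buffer enters through the usual sampling error $\sqrt{p/M}$. We ask what that equality is worth. Does it change the optimal trade-off between memory and accuracy, and if so, what should be stored?

**Problem formulation** Distributions $\mathcal D_1,\dots,\mathcal D_T$ are fixed in advance, in any order. Task $t$ supplies $n\ge\max\{p,4\}$ independent samples $z=(x,y)\sim\mathcal D_t$ with $x\in\mathbb R^p$. Put

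$$\mathcal L_t(\omega)=\mathbb E_t\,\ell(x^\top\omega,y),\qquad \bar{\mathcal L}=\frac1T\sum_{t=1}^T\mathcal L_t, \tag{1}$$

with minimizers $\omega_t^*$ and $\bar\omega$. *Real concept drift* means that $x$ has the same unknown law $P$ in all tasks. No model for $y$ given $x$ is assumed.

A *learner with $B$ bits* may use unlimited workspace and fresh randomness during a task, but passes only $B$ bits to the next one. Its *risk* is $\mathbb E\|\hat\theta_T-\bar\omega\|^2$, where $\hat\theta_T$ is its output after task $T$. We count $p$ bits, up to logarithms, as one vector. We prove three results.

- Under real concept drift, $M\ge p^{m-1}$ vectors give risk $\tilde O(p/n+\delta^{2m}/M)$. The case $m=1$ applies to every buffer size, and its memory term contains no dimension.
- For $M\ll p^m$, the term $\delta^{2m}/M$ is unavoidable whenever the $(m+1)$th derivative of the loss depends on the label at an attainable score. Without a common input law, the optimal term is $\delta^{2m}\min\{1,p/M\}$.
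- If the curvature of the loss does not depend on the label, two vectors give risk $O(p/(nT))$ under real concept drift.

**Notations** Derivatives of $\ell$ are taken in its first argument, the *score*. Vector norms are Euclidean, $\mathcal W$ is the ball of radius $R$ about the origin, and $\Pi$ is the projection onto $\mathcal W$. An integer $m\ge1$ is fixed throughout. The symbols $c$, $C$, $\lesssim$ and $\asymp$ involve constants independent of $p,n,T,M,\delta$, and $\tilde O$ also hides logarithms.

## 2 RELATED WORK

Three lines of work bear on the question.

**Replay and its substitutes** Anonymous (n.d.) bounds the average distance from a replay estimator to the individual task parameters, using the relatedness condition of Duan and Wang (2023). Peng et al. (2026) give recovery guarantees for replay with dependent tasks. Labeling new inputs with an old model is the idea of Learning without Forgetting (Li and Hoiem, 2016). Quadratic and polynomial summaries of past losses appear in Kirkpatrick et al. (2017) and Huggins et al. (2017). Patrini et al. (2016) and Khan and Swaroop (2021) exploit the fact that labels enter canonical losses linearly. To our knowledge, no earlier work determines the memory needed under a common input law.

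**Memory lower bounds** Chen et al. (2022) study realizable continual learning with task-dependent inputs. The preprint *Information Required to Preserve Past Learning* (2026) counts the bits needed to retain regression histories. Jenkinson Alvarez (2026) rules out small continuous summaries for exact logistic updates. The closest result is Theorem 3 of Arjevani and Shamir (2015): for related quadratics, one round of communication needs $\Omega(p^2)$ bits to improve on a local minimizer. We borrow their idea of letting the second party select part of the first party's data. We extend the barrier to all polynomial budgets and show that a common input law removes it.

**Multiaccuracy** A function can be simulated to accuracy $\epsilon$ against a class of tests by combining $O(\epsilon^{-2})$ of those tests (Trevisan et al., 2009; Hébert-Johnson et al., 2018). Gopalan et al. (2023) connect such simulators to loss minimization. Haghtalab et al. (2023) and Okoroafor et al. (2025) learn them efficiently in samples by no-regret dynamics. Our Algorithm 1 is a blockwise, function-valued version of these dynamics.

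## 3 METHODOLOGY

### 3.1 WHAT MUST BE REMEMBERED

We use the relatedness condition of Duan and Wang (2023) without outlier tasks.

**Assumption 1.** *There are $\omega_0\in\mathbb R^p$ and $\delta\in[0,1]$ with $\max_t\|\omega_t^*-\omega_0\|\le\delta$.*

Let $w_t\in\mathcal W$ be an estimate of $\omega_t^*$, called the *anchor*. Taylor's formula gives

$$\nabla\mathcal L_t(w_t+h)=\nabla\mathcal L_t(w_t)+\sum_{j=1}^{m-1}A_{t,j}[h^{\otimes j}]+\mathcal R_t(h), \tag{2}$$

where $A_{t,j}=\mathbb E_t[\ell^{(j+1)}(x^\top w_t,y)\,x^{\otimes(j+1)}]/j!$ and

$$\mathcal R_t(h)=\mathbb E_t\big[q_{t,z}(x^\top h)(x^\top h)^m x\big],\qquad q_{t,z}(u)=\int_0^1\frac{(1-s)^{m-1}}{(m-1)!}\,\ell^{(m+1)}(x^\top w_t+su,y)\,ds.$$

The first term of (2) is small. The polynomial term can be estimated and summed over tasks using $O(p^m)$ numbers, and it is absent when $m=1$. Write $\hat P_t(\theta)$ for its estimate at $h=\theta-w_t$, constructed in Appendix A.1, and let $\hat P=T^{-1}\sum_t\hat P_t$.

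The remainder is the difficult part. One stored example estimates it with variance of order $p\|h\|^{2m}$, where the factor $p$ comes from the input. We will store only an approximation to the dependence of $q_{t,z}$ on $x$, and integrate it against later inputs.

### 3.2 SPARSE TEACHERS

Under the derivative bounds of Section 4, $q_{t,z}$ belongs to the set $\mathcal Q$ of $\tau$-Lipschitz functions $\mathbb R\to[-\tau,\tau]$. This is a bounded, closed, convex subset of the Hilbert space $\mathcal H$ with norm

$$\|q\|_{\mathcal H}^2=q(0)^2+\int\frac{q'(s)^2}{1+s^2}\,ds.$$

We have $q(u)=\langle q,\Phi_u\rangle$, where $\Phi_u(0)=1$ and $\Phi_u'(s)$ equals $\operatorname{sgn}(u)(1+s^2)$ between $0$ and $u$ and vanishes elsewhere. Thus $\|\Phi_u\|_{\mathcal H}^2=1+|u|+|u|^3/3$.

Let $S$ be a power of two. Take $a$ from an $S^{-1/2}$-net of $[0,2R]$, and take $e,v$ from a symmetric $S^{-1/2}$-net of the unit sphere. These define a *probe*

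$$g(x)=(x^\top e)^m(x^\top v)\,\Phi_{a\,x^\top e}\in\mathcal H.$$

The set $\mathcal G$ of probes is closed under negation, and the nets can be chosen so that $\log|\mathcal G|\lesssim p\log(2S)$. To handle heavy tails we use Catoni's (2012) function $\psi(s)=\operatorname{sgn}(s)\log(1+|s|+s^2/2)$.

---
**Algorithm 1** Teacher of size $S$ for task $t$

1. **Input:** the anchor $w_t$ and $S$ blocks of $p\log_2(2S)$ fresh samples each.
2. Set $\eta=S^{-1/2}$, $q^1_x=0$ for all $x$, and $W(g)=1$ for all $g\in\mathcal G$.
3. For $r=1,\dots,S$:
   - For each sample $z=(x,y)$ of block $r$, record the distribution proportional to $W$. Then multiply each $W(g)$ by $\exp\psi(\eta\langle q_{t,z}-q^r_x,g(x)\rangle)$.
   - Draw one probe $g_r$ from the average $\pi_r$ of the distributions recorded in this block.
   - Define $q^{r+1}_x=\operatorname{Proj}_{\mathcal Q}(q^r_x+\eta g_r(x))$ for all $x$.
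4. **Output:** $g_1,\dots,g_S$. These determine the teacher $\bar q_x=S^{-1}\sum_{r=1}^S q^r_x$.

---

The weights are updated after every sample, but only one probe is kept per block. The teacher therefore reaches accuracy $S^{-1/2}$ with both $S$ probes and $\tilde O(pS)$ samples (Lemma 2).

### 3.3 A BUFFER OF TEACHERS

Squared error $1/M$ appears to require $M$ sampled tasks, each with a teacher of size $M$. Multilevel Monte Carlo (Giles, 2008; Rhee and Glynn, 2015) avoids this product by keeping many small teachers and a few large ones.

Let $J=\lfloor\log_2M\rfloor$ and $K=\lfloor M/(2J+2)\rfloor$. Let $\nu_j\propto2^{-j}$ be a distribution on $\{0,\dots,J\}$. Each task is split into four parts of size $\lfloor n/4\rfloor$. For now assume $n\ge8pM\log_2(2M)$, so that no sample below is used twice.

---
**Algorithm 2** Continual learning with a teacher buffer

1. **Initialize** $K$ slots with levels $j_1,\dots,j_K$, drawn independently from $\nu$ and conditioned on $\sum_k2^{j_k}\le M$.
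2. At task $t$, compute $w_t$ from part 1 and $\hat P_t$ from part 2. Add both to running sums.
3. Overwrite each slot independently with probability $1/t$. An overwritten slot of level $j$ receives $w_t$ and teachers $\bar q^+,\bar q^-$ of sizes $2^j,2^{j-1}$, trained on part 3. If $j=0$, set $\bar q^-=0$.
4. To produce an output, assign to each slot $k$, of level $j$ and anchor $w$, its own $p2^j$ inputs $x_i$ from part 4 of the **current** task. With $h=\theta-w$, define
$$G_k(\theta)=\hat P(\theta)+\frac1{\nu_j}\cdot\frac1{p2^j}\sum_i(\bar q^+_{x_i}-\bar q^-_{x_i})(x_i^\top h)\,(x_i^\top h)^m x_i. \tag{3}$$
5. Let $\theta_1$ minimize $\|\hat P(\theta)\|+\|\theta-\bar w\|^m$ over $\mathcal W$, where $\bar w$ is the mean anchor.
6. Iterate $\theta_{k+1}=\Pi(\theta_k-\alpha_kG_k(\theta_k))$ with the step sizes of Lemma 1, and **output** $\theta_{K+1}$. If $M$ is below a suitable constant, output $\theta_1$ instead.

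---

**Remark 1.** *Real concept drift is used only in step 4, where current inputs stand in for past ones. The algorithm needs the regularity constants of Section 4, but does not need $P$, $\delta$ or $T$.*

## 4 THEORETICAL GUARANTEE

We impose the following regularity conditions.

**Assumption 2.** *For every label $y$, the function $\ell(\cdot,y)$ is $C^{m+2}$, with $\ell''>0$ and $|\ell^{(j)}|\le\tau$ for $2\le j\le m+2$.*

**Assumption 3.** *For every task $t$ and unit vector $v$,*

$$\mathbb E_t|x^\top v|^{2m+6}\le\sigma^{2m+6},\qquad \mathbb E_t\|\ell'(0,y)x\|^2\le\sigma^2p,\qquad \nabla^2\mathcal L_t\succeq\rho I\ \text{ on }\mathcal W.$$

*The unconstrained minimizers $\omega_t^*$ and $\bar\omega$ lie in $\mathcal W$.*

In particular, $\nabla\mathcal L_t$ is Lipschitz with constant $L=\tau\sigma^2$.

**Theorem 1** (Upper bounds). *Let Assumptions 1–3 hold and let $M\ge2$.*

*(a) Under real concept drift, if $n\ge8pM\log_2(2M)$, Algorithm 2 uses $O((Mp+p^m)\log(nT))$ bits and satisfies*

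$$\mathbb E\|\hat\theta_T-\bar\omega\|^2\lesssim\frac pn+\delta^{2m}\,\frac{\log^2M}{M}.$$

*For smaller $n$, the same holds with an additional term $\delta^{2m}p\log^3(n)/n$, after reducing the buffer size.*

*(b) With arbitrary input laws, storing $M$ raw examples and their anchors in place of the teachers gives risk $\lesssim p/n+\delta^{2m}\min\{1,p/M\}$.*

Call a score $u_0$ *attainable* if $\ell'(u_0,y)$ takes both signs as $y$ varies. Such a score is the optimal prediction for some label distribution.

**Theorem 2** (Lower bounds). *Let Assumption 2 hold and let $u_0\in(-R,R)$ be attainable. There are $\sigma,\rho,c>0$, depending only on $\ell,m,R,u_0$, with the following property. Let $p\ge1/c$, $T\ge2$ and $\delta\in(0,1]$, let $1\le M\le cp^m$ be an integer, and consider any learner with $Mp$ bits.*

*(a) If $\ell^{(m+1)}(u_0,y)$ depends on $y$, then on some task sequence satisfying Assumptions 1 and 3,*

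$$\mathbb E\|\hat\theta_T-\bar\omega\|^2\ge c\Big(\frac p{nT}+\frac{\delta^{2m}}M\Big).$$

*In every task of this sequence, $x$ is uniform on $\{1\}\times\{\pm1\}^{p-1}$.*

*(b) If $\ell^{(m+1)}(u_0,y)\ne0$ for some $y$ and the input law may change, the same bound holds with $\delta^{2m}\min\{1,p/M\}$ in place of $\delta^{2m}/M$.*

Call a loss *canonical* if $\ell''(u,y)$ does not depend on $y$.

**Theorem 3** (Canonical losses). *Suppose Assumptions 2 and 3 hold, the loss is canonical, and the drift is real concept drift. Then a learner that stores two vectors in $\mathbb R^p$ and a counter has risk $\lesssim p/(nT)$.*

These theorems have the following consequences.

- *Value of a fixed input law.* For $M\ll p$, no learner that must also tolerate covariate shift can beat $\delta^2$, which is the drift error of fitting the last task alone. Real concept drift lowers this to $\delta^2/M$. For $M\ge p$, it improves the memory term by a factor $p$.
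- *A staircase in memory.* Suppose the condition of Theorem 2(a) holds and $p^{m-1}\le M\le cp^m$. Up to logarithms in risk and memory, the minimax risk is $p/n+\delta^{2m}/M$ when $T$ is bounded. It is $\delta^{2m}/M$ for every $T\ge2$ once $n\ge pM\delta^{-2m}$. The memory term thus decays like $1/M$ and gains a further factor $\delta^2$ near each power of $p$.
- *A dichotomy of losses.* Suppose all scores are attainable. Either the loss is canonical, or Theorem 2(a) applies with $m=1$ for large enough $R$.

## 5 EXAMPLES

The following examples apply the theorems under real concept drift. We report no experiments.

**Example 5.1** (**Least squares and logistic regression**). Both losses are canonical. The oracle rate needs no buffer, whatever the order of the tasks.

**Example 5.2** (**Class-weighted logistic regression**). Let $\ell(u,y)=c_y\log(1+e^{-yu})$ with unequal positive weights $c_1,c_{-1}$. Then $\ell^{(m+1)}(u,y)$ is $c_y$ times the $m$th derivative of the sigmoid, whose zeros are isolated. Theorem 2(a) applies for every $m$. Reweighting the classes therefore changes the memory requirement from two vectors to the full staircase.

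**Example 5.3** (**Robust regression**). For $\ell(u,y)=\log\cosh(u-y)$, the score $0$ is attainable and every derivative at $0$ depends on $y$. The staircase again holds for all $m$.

# A APPENDIX

We give the remaining part of the algorithm, the limitations, and the proofs.

## A.1 SUMMARY UPDATE ALGORITHM

The anchor $w_t$ is the last iterate of projected SGD on part 1, with the step sizes of Lemma 1. Its coordinates are rounded toward zero to multiples of $n^{-2}$.

To estimate $A_{t,j}$, fix a $1/(2m)$-net of the sphere of size at most $(4m+1)^p$. For each tuple $(e_0,\dots,e_j)$ from the net, put

$$X=\frac1{j!}\,\ell^{(j+1)}(x^\top w_t,y)\prod_{i=0}^j x^\top e_i,$$

and average $\psi(\eta X)/\eta$ over part 2, with $\eta=\sqrt{p/n}$. Among tensors of operator norm at most $\tau\sigma^{j+1}$, let $\hat A_{t,j}$ minimize the largest discrepancy from these averages. Set

$$\hat P_t(\theta)=\sum_{j=1}^{m-1}\hat A_{t,j}[(\theta-w_t)^{\otimes j}].$$

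Round its $O(p^m)$ bounded coefficients to $O(\log n)$ bits each, so that it changes by at most $1/n$ on $\mathcal W$.

## A.2 LIMITATION

Algorithm 1 searches a net, so its time and temporary workspace are exponential in $p$. The same is true of the tensor estimates when $m\ge2$. Theorem 1 concerns what must be retained between tasks, and we do not know an efficient algorithm with the same guarantee.

The statistical terms $p/n$ and $p/(nT)$ in Theorems 1 and 2 differ for large $T$, so the exact risk for many small tasks remains open. Theorem 3 counts real vectors rather than bits. Theorem 1(b) counts examples, which occupy $O(p\log p)$ bits each in the instances of Theorem 2(b).

## A.3 TECHNICAL PROOFS

By Hölder's inequality, a product of at most $2m+6$ unit linear forms in $x$ has bounded absolute mean. Summing over coordinates gives $\mathbb E_t[(x^\top h)^{2j}\|x\|^2]\lesssim p\|h\|^{2j}$ for $j\le m$.

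We also use two elementary facts. Since $e^{\pm\psi(s)}\le1\pm s+s^2/2$,

$$\mathbb Ee^{\pm\psi(\eta X)}\le\exp\big(\pm\eta\,\mathbb EX+\eta^2\,\mathbb EX^2/2\big). \tag{4}$$

By Markov's inequality, for $A\ge2$,

$$\mathbb Ee^Y\le A\quad\Longrightarrow\quad\mathbb EY_+^2\lesssim\log^2A. \tag{5}$$

**Lemma 1.** *Let $\mathcal L$ be $\rho$-strongly convex and $L$-smooth on $\mathcal W$, with $\nabla\mathcal L(\omega)=0$ at some $\omega\in\mathcal W$. Let $G_1,\dots,G_K$ be independent random maps. Suppose that for every $\theta\in\mathcal W$, with $d=\|\theta-\omega\|$,*

$$\|\mathbb EG_k(\theta)-\nabla\mathcal L(\theta)\|\le b+\beta(d+D),\qquad \mathbb E\|G_k(\theta)-\mathbb EG_k(\theta)\|^2\le V(d^2+D^2),$$

*where $\beta\le\rho/4$ and $V\ge1$. Take $\alpha_k=4/(\rho(k+k_0))$ with $k_0=C_0V$ and $C_0$ large. Then projected SGD from a fixed $\theta_1\in\mathcal W$ satisfies*

$$\mathbb E\|\theta_{K+1}-\omega\|^2\lesssim b^2+\beta^2D^2+\frac V{K+V}\big(\|\theta_1-\omega\|^2+D^2\big).$$

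*Proof.* Put $b'=b+\beta D$. The hypotheses give

$$\langle\mathbb EG_k(\theta),\theta-\omega\rangle\ge\frac\rho2d^2-\frac{b'^2}\rho,\qquad \mathbb E\|G_k(\theta)\|^2\lesssim b'^2+V(d^2+D^2).$$

Let $a_k=\mathbb E\|\theta_k-\omega\|^2$ and $s=k+k_0$. Expanding one step, with $C_0$ large, gives

$$a_{k+1}\le(1-2/s)a_k+Cb'^2/s+CVD^2/s^2.$$

Multiply by $s(s-1)$ and sum over $k$. The terms in $a_k$ telescope, which yields the claim. □

**Lemma 2.** *Fix a task $t$ and its anchor. For a teacher $\bar q$, write $\mathcal R_{\bar q}(h)=\mathbb E_{x\sim P}[\bar q_x(x^\top h)(x^\top h)^mx]$. The teacher of size $S$ satisfies*

$$\mathbb E\sup_{0<\|h\|\le2R}\frac{\|\mathcal R_t(h)-\mathcal R_{\bar q}(h)\|^2}{\|h\|^{2m}}\lesssim\frac1S.$$

*Proof.* Let $N=Sp\log_2(2S)$. For a fresh sample $z$, the quantity $\langle q_{t,z}-q^r_x,g(x)\rangle$ is at most $2\tau|x^\top e|^m|x^\top v|$ in absolute value. Its second moment is therefore at most a constant $V_0$. Let $\Gamma_r(g)$ be its mean over $z$, and let $\pi_r\Gamma_r$ be the average of $\Gamma_r$ under $\pi_r$. The function $\Gamma_r$ is determined before block $r$ begins.

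*The weights compete with every probe.* With $W$ denoting the final weights, set

$$Y_1=\max_g\Big\{\frac{\eta N}S\sum_r\Gamma_r(g)-\log W(g)\Big\}-\frac{N\eta^2V_0}2,$$

$$Y_2=\log\sum_gW(g)-\frac{\eta N}S\sum_r\pi_r\Gamma_r-\frac{N\eta^2V_0}2.$$

Apply (4) conditionally at each sample. Using the minus sign for each fixed $g$ gives $\mathbb Ee^{Y_1}\le|\mathcal G|$. Using the plus sign, with $g$ drawn from the current normalized weights, gives $\mathbb Ee^{Y_2}\le|\mathcal G|$. Since $W(g)\le\sum_{g'}W(g')$,

$$0\le\max_g\frac1S\sum_r\Gamma_r(g)\le\frac1S\sum_r\pi_r\Gamma_r+\eta V_0+\frac{(Y_1)_++(Y_2)_+}{\eta N}. \tag{6}$$

The first inequality uses $\mathcal G=-\mathcal G$. By (5), the last two terms have $L_2$ norm $O(S^{-1/2})$.

*One probe represents a block.* The variables $\pi_r\Gamma_r-\Gamma_r(g_r)$ are bounded martingale differences. Their average has $L_2$ norm $O(S^{-1/2})$.

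*The teacher fits the drawn probes.* For every $z$, nonexpansiveness of the projection gives

$$\|q_{t,z}-q_x^{r+1}\|_{\mathcal H}^2\le\|q_{t,z}-q_x^r\|_{\mathcal H}^2-2\eta\langle q_{t,z}-q_x^r,g_r(x)\rangle+\eta^2\|g_r(x)\|_{\mathcal H}^2.$$

Sum over $r$ and integrate over $z$. The set $\mathcal Q$ is bounded, and $\mathbb E\|g(x)\|_{\mathcal H}^2\lesssim1$ because this involves moments of order at most $2m+5$. Hence $S^{-1}\sum_r\Gamma_r(g_r)\le CS^{-1/2}$.

Together these steps show that the maximum in (6) has $L_2$ norm $O(S^{-1/2})$. It is the maximum, over the nets, of

$$(a,e,v)\mapsto\mathbb E_z\big[(q_{t,z}-\bar q_x)(a\,x^\top e)\,(x^\top e)^m(x^\top v)\big].$$

This function is $C$-Lipschitz, because $q_{t,z}-\bar q_x$ is bounded and Lipschitz. Removing the nets therefore costs $O(S^{-1/2})$. Take $h=ae$ and maximize over $v$. □

**Lemma 3.** *Define*

$$b=\frac1T\sum_t\sup_{\theta\in\mathcal W}\|\nabla\mathcal L_t(\theta)-\hat P_t(\theta)-\mathcal R_t(\theta-w_t)\|,\qquad D^2=\frac1T\sum_t\|w_t-\bar\omega\|^{2m}.$$

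*Then $\mathbb Eb^2\lesssim p/n$, $\ \mathbb ED^2\lesssim\delta^{2m}+p/n$, and $\|\theta_1-\bar\omega\|\lesssim b+D$.*

*Proof.* A single-sample gradient has second moment $O(p)$ on $\mathcal W$. Lemma 1, with no bias, $V=Cp$ and $D=1$, gives $\mathbb E\|w_t-\omega_t^*\|^2\lesssim p/n$. The same bound follows for $\mathbb E\|\nabla\mathcal L_t(w_t)\|^2$.

Condition on $w_t$. By (4) and (5), the largest error among the $e^{O(p)}$ averages in Appendix A.1 has $L_2$ norm $O(\eta+p/(n\eta))=O(\sqrt{p/n})$. The true tensor is feasible, and the operator norm of a tensor of order at most $m$ is at most twice its maximum modulus on the net. Thus $\|\hat A_{t,j}-A_{t,j}\|$ is at most four times that error. Equation (2) now gives the bound on $b$.

Next, $\rho\|\omega_t^*-\bar\omega\|\le\|\nabla\bar{\mathcal L}(\omega_t^*)\|\le2L\delta$. Since $\mathcal W$ is bounded, $\|w_t-\omega_t^*\|^{2m}\lesssim\|w_t-\omega_t^*\|^2$. These facts give the bound on $D$.

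Finally, $\|\mathcal R_t(h)\|\lesssim\|h\|^m$, and $\|\bar w-\bar\omega\|^m\le D$ by Jensen's inequality. For $\theta\in\mathcal W$ it follows that

$$\|\nabla\bar{\mathcal L}(\theta)-\hat P(\theta)\|\le b+C(\|\theta-\bar w\|^m+D).$$

The objective in step 5 is thus $O(b+D)$ at $\bar\omega$, and hence also at $\theta_1$. Applying the display at $\theta_1$ gives $\rho\|\theta_1-\bar\omega\|\le\|\nabla\bar{\mathcal L}(\theta_1)\|\lesssim b+D$. □

*Proof of Theorem 1.* (a) The slots contain at most $2M$ probes and $M$ anchors. Together with the running sums, this gives the memory bound.

For independent levels, $\mathbb E\sum_k2^{j_k}\le K(J+1)\le M/2$. The conditioning event in step 1 therefore has probability at least $1/2$. At the cost of a factor two in risk, we may analyze independent levels, with unlimited fresh samples in parts 3 and 4.

Condition on parts 1 and 2 of all tasks, which fixes $b$, $D$ and $\theta_1$. The maps $G_k$ are then independent, and each slot holds a uniformly random task. For $\theta\in\mathcal W$ and $d=\|\theta-\bar\omega\|$,

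$$\frac1T\sum_t\|\theta-w_t\|^{2m}\lesssim d^2+D^2. \tag{7}$$

Consider a slot of level $j$ holding task $t$, and let $Y$ be the sample average in (3). The current inputs have law $P$, so the mean of $Y$ given the teachers is $\mathcal R_{\bar q^+}(h)-\mathcal R_{\bar q^-}(h)$. Its conditional variance is $O(p\|h\|^{2m}/(p2^j))$. Lemma 2, or boundedness when $j=0$, gives

$$\mathbb E\|Y\|^2\lesssim2^{-j}\|h\|^{2m}.$$

Since $\sum_j2^{-j}/\nu_j\le2(J+1)$, equation (7) gives the variance condition of Lemma 1 with $V=C(J+1)$.

Averaged over $j$, the mean of $Y/\nu_j$ telescopes to $\mathbb E\mathcal R_{\bar q}(h)$ for a teacher of size $2^J$. By Lemma 2 and (7), the bias condition holds with $\beta=CM^{-1/2}$. This is at most $\rho/4$ once $M$ exceeds a constant.

Lemmas 1 and 3 now bound the conditional risk by $C(b^2+D^2\log^2M/M)$. Taking expectations proves the claim. For bounded $M$, Lemma 3 alone suffices.

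For smaller $n$, use the largest admissible buffer size $M'\gtrsim n/(p\log n)$. If no $M'\ge2$ is admissible, then $n\lesssim p$ and any output in $\mathcal W$ suffices.

(b) Use $K=M$ slots, overwritten as before. Each holds an anchor $w_t$ and an example $z$, and defines

$$G_k(\theta)=\hat P(\theta)+q_{t,z}(x^\top h)(x^\top h)^mx,\qquad h=\theta-w_t.$$

If $M\le\lfloor n/4\rfloor$, the slots use distinct samples of part 3. Lemma 1 applies with $\beta=0$ and $V=Cp$, and Lemma 3 finishes the proof. For larger $M$, use $\lfloor n/4\rfloor$ slots, whose contribution is absorbed by $p/n$. □

*Proof of Theorem 2.* The early tasks will encode many vectors. The late tasks will select one of them, which can then be read from $\bar\omega$.

*Step 1: labels and inputs.* Choose labels $y_\pm$ with $\ell'(u_0,y_+)>0>\ell'(u_0,y_-)$. In case (a), choose $y_1,y_2$ at which $\ell^{(m+1)}(u_0,\cdot)$ differs. In case (b), choose $y_1$ at which it is nonzero. There is a law $Q$ with full support on these finitely many labels such that $\mathbb E_Q\ell'(u_0,y)=0$.

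Write $[y]$ for a point mass. For $u$ near $u_0$, define

$$\phi(u)=\frac{\mathbb E_Q\ell'(u,y)}{\ell'(u,y_+)-\ell'(u,y_-)}=O(|u-u_0|).$$

Under the law $Q-\phi(u)([y_+]-[y_-])$, the mean of $\ell'(u,y)$ is zero.

Let $p_1=\lfloor(p-1)/2\rfloor$ and $p_2=p-1-p_1$. The *standard input* is $x=(1,\xi,\zeta)$, where $\xi$ and $\zeta$ are independent uniform sign vectors of lengths $p_1$ and $p_2$.

For every $U\in\mathbb R^{p_2}$ there is an odd function $f_U$ with

$$|f_U|\le\sqrt3\,\|U\|,\qquad\mathbb E[f_U(\zeta)\zeta]=U.$$

Indeed, Khintchine's inequality $\mathbb E|\zeta^\top e|\ge\|e\|/\sqrt3$ shows that the functional $\zeta^\top e\mapsto U^\top e$ has norm at most $\sqrt3\|U\|$ in $L_1$. Extend it by the Hahn–Banach theorem and take the odd part of its representing function.

*Step 2: the encoded vectors.* Let $N=\lceil C_1M\rceil$, where the constant $C_1$ is chosen in Step 6. The constants of Steps 2–5 do not depend on it. For small $c$ we can fix $N$ distinct $m$-element sets $I\subset[p_1]$. Draw independent uniform vectors $v_I\in\{\pm p_2^{-1/2}\}^{p_2}$ and put

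$$U(\xi)=N^{-1/2}\sum_Iv_I\prod_{i\in I}\xi_i.$$

With probability at least $1/2$,

$$\max_\xi\|U(\xi)\|\le C,\qquad\sup_{\|e\|=1}\sum_I(v_I^\top e)^2\le C(1+N/p). \tag{8}$$

For the first bound, $U(\xi)^\top e$ is sub-Gaussian with variance proxy $1/p_2$, and a union bound over $\xi$ and a $1/2$-net of size $5^{p_2}$ applies. The second is the standard $O(\sqrt N+\sqrt{p_2})$ bound on the norm of a random sign matrix. Condition the vectors on (8).

*Step 3: the early tasks.* The first $\lfloor T/2\rfloor$ tasks, a fraction $\kappa\in[1/3,1/2]$ of all tasks, share the following law.

- In case (a), $x$ is standard and $y$ has conditional law $Q+c_0f_{U(\xi)}(\zeta)([y_1]-[y_2])$. By (8) this is a probability law for a small constant $c_0$. Put $\lambda=1$ and $\Lambda(u)=c_0(\ell'(u,y_1)-\ell'(u,y_2))$.
- In case (b), $y\sim Q$ independently of $(\xi,\zeta)$, and $x=(1,\xi,\zeta+\lambda U(\xi)\mathbf 1\{y=y_1\})$ with $\lambda^2=\min\{p,N\}$. Put $\Lambda(u)=Q(y_1)\ell'(u,y_1)$.

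In both cases $\Lambda^{(m)}(u_0)\ne0$. Let $\mathcal L_Q$ be the loss for a standard input with an independent label from $Q$. At any $\omega$ whose last block is zero,

$$\nabla\mathcal L_{\rm early}(\omega)=\nabla\mathcal L_Q(\omega)+\lambda\big(0,0,\mathbb E[\Lambda(x^\top\omega)U(\xi)]\big). \tag{9}$$

Since $\mathbb EU(\xi)=0$, the early tasks are minimized at $\omega_0=(u_0,0,0)$.

*Step 4: the late tasks.* Fix one set $I$. Let $s=c_1\delta$ with $c_1$ small, and let $\omega_I=(u_0,s\mathbf 1_I,0)$. The remaining tasks have standard inputs and conditional label law

$$Q-\frac{\phi(x^\top\omega_I)}{1-\kappa}([y_+]-[y_-]).$$

This is a probability law because $|x^\top\omega_I-u_0|\le ms$. It does not depend on the encoded vectors.

By Step 1, the late tasks cancel the term $\kappa\nabla\mathcal L_Q(\omega_I)$ of the pooled gradient. The score $x^\top\omega_I$ depends only on $(\xi_i)_{i\in I}$, so only $v_I$ survives in the last term of (9). Therefore

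$$\nabla\bar{\mathcal L}(\omega_I)=a\,(0,0,v_I),\qquad a=\frac{\kappa\lambda}{2^m\sqrt N}\int_{[-s,s]^m}\Lambda^{(m)}\Big(u_0+\sum_{i=1}^mr_i\Big)dr. \tag{10}$$

By continuity, $|a|\asymp\lambda s^m/\sqrt N$ for small $c_1$.

*Step 5: the assumptions hold.* The moment bounds are immediate for standard inputs. In case (b), $\lambda U(\xi)^\top e$ has bounded variance by (8). Bonami's (1970) inequality, $\|f\|_r\le(r-1)^{m/2}\|f\|_2$ for $r\ge2$ and polynomials of degree $m$ in independent signs, bounds its higher moments.

For a standard input, a unit vector $e$ and $\omega\in\mathcal W$, the Cauchy–Schwarz and Chebyshev inequalities give

$$\mathbb E\big[(x^\top e)^2\mathbf 1\{|x^\top\omega|\le C\}\big]\ge\tfrac12.$$

On $[-C,C]$, $\ell''$ is bounded below for the chosen labels. This proves strong convexity. For the early tasks of case (b), restrict to the event $y\ne y_1$, on which the input is standard.

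The late gradient at $\omega_0$ and the pooled gradient at $\omega_I$ are both $O(s)$. The corresponding minimizers over $\mathcal W$ thus lie within $O(s)$ of $\omega_0$. For small $c_1$ they are interior, hence unconstrained, and Assumption 1 holds.

*Step 6: decoding.* By (10), $(\omega_I-\bar\omega)/a=H^{-1}(0,0,v_I)$ for an averaged Hessian $H$ with eigenvalues in $[\rho,L]$. The last block of this vector has norm at most $1/\rho$ and inner product at least $1/L$ with $v_I$.

Suppose the risk is at most $a^2/(4L^2)$ on all these sequences. Let $\hat v_I$ be the last block of $(\omega_I-\hat\theta_T)/a$, projected onto the ball of radius $1/\rho$. Then $\mathbb E\langle\hat v_I,v_I\rangle\ge1/(2L)$.

Let $\Sigma$ be the learner's state after the early tasks, and let $\mu_I(\Sigma)=\mathbb E[\hat v_I\mid\Sigma]$. Given $\Sigma$, the estimate $\hat v_I$ is independent of the encoded vectors. Hence

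$$\frac N{2L}\le\mathbb E\sum_I\langle\mu_I(\Sigma),v_I\rangle.$$

Before conditioning on (8), the sum for each fixed state is sub-Gaussian with variance proxy $N/(\rho^2p_2)$. There are at most $2^{Mp}$ states, so the expected maximum of its absolute value is $O(\sqrt{NM})$. Conditioning at most doubles this. Thus $N\lesssim M$, which is false for large $C_1$.

Some sequence therefore has risk above $a^2/(4L^2)\asymp\delta^{2m}\lambda^2/N$. This is the claimed memory term in both cases.

*Step 7: the sampling term.* Let all tasks have standard inputs and label law $Q+\epsilon f_v(\zeta)([y_+]-[y_-])$, with $v$ uniform on $\{\pm p_2^{-1/2}\}^{p_2}$. The gradient at $\omega_0$ is $a(0,0,v)$ with $a\asymp\epsilon$. For small $\epsilon$ the assumptions hold as in Step 5. As in Step 6, risk at most $a^2/(4L^2)$ would give $\|\hat v\|\le1/\rho$ and $\mathbb E\langle\hat v,v\rangle\ge1/(2L)$.

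Each sample has Kullback–Leibler divergence $O(\epsilon^2)$ from the law with $\epsilon=0$. The mutual information between $v$ and $\hat v$ is therefore $O(nT\epsilon^2)$. Under the product of their marginals, $\langle\hat v,v\rangle$ is sub-Gaussian with variance proxy $O(1/p)$. The Donsker–Varadhan inequality gives $\mathbb E\langle\hat v,v\rangle\lesssim\sqrt{nT\epsilon^2/p}$. This is a contradiction when $\epsilon^2$ is a small multiple of $p/(nT)$.

Taking the larger of the two lower bounds proves the theorem. □

*Proof of Theorem 3.* We use the ROOT-SGD recursion of Li et al. (2022). The point is that its error remains a martingale despite the drift.

Split each task into $\lfloor n/p\rfloor$ batches of $p$ samples, giving $K\ge nT/(2p)$ batches in total. For batch $k$, define

$$\hat F_k(\theta)=\frac1p\sum_{(x,y)}\ell'(x^\top\Pi\theta,y)\,x+\gamma(\theta-\Pi\theta),\qquad\gamma=\frac\rho2+\frac{L^2}{2\rho}.$$

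For a canonical loss, $\ell'(u,y)-\ell'(0,y)$ does not depend on $y$. Since the input law is fixed, $\mathbb E\hat F_k=F+c_k$ for a single map $F$ with $F(0)=0$ and vectors $c_k$ with $\|c_k\|\le LR$.

The map $F$ is Lipschitz and strongly monotone on $\mathbb R^p$. To see the latter, let $u=\Pi\theta-\Pi\theta'$ and $u'=\theta-\theta'-u$. Then $\langle u,u'\rangle\ge0$, and

$$\langle F(\theta)-F(\theta'),\theta-\theta'\rangle\ge\rho\|u\|^2-L\|u\|\|u'\|+\gamma\|u'\|^2\ge\frac\rho4\|\theta-\theta'\|^2.$$

Starting from $\theta_0=v_0=0$, with a small constant $\alpha$, iterate

$$\theta_k=\theta_{k-1}-\frac\alpha k\,v_{k-1},\qquad v_k=v_{k-1}+k\hat F_k(\theta_k)-(k-1)\hat F_k(\theta_{k-1}).$$

The conditional means telescope, so

$$v_k=kF(\theta_k)+\sum_{i\le k}c_i+Z_k, \tag{11}$$

where $Z_k$ is a martingale. Because each batch has $p$ samples, its $k$th increment has second moment at most $C(1+\alpha^2\mathbb E\|v_{k-1}\|^2)$. With $A_k=1+\max_{i\le k}\|v_i\|_{L_2}$, this gives $\|Z_k\|_{L_2}\lesssim\sqrt k\,A_{k-1}$.

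The conditional mean of $v_k$ is

$$\big\{v_{k-1}+k(F(\theta_k)-F(\theta_{k-1}))\big\}+\big\{F(\theta_{k-1})+c_k\big\}.$$

For small $\alpha$, strong monotonicity and Lipschitz continuity bound the norm of the first term by $(1-c\alpha)\|v_{k-1}\|$. By (11), the second has $L_2$ norm at most $C+CA_{k-1}/\sqrt k$. Consequently

$$\|v_k\|_{L_2}\le\big\{(1-c\alpha+C/\sqrt k)^2+C\alpha^2\big\}^{1/2}A_{k-1}+C.$$

For small fixed $\alpha$, the coefficient of $A_{k-1}$ is at most $1-c'\alpha$ after a bounded number of steps. Hence $\sup_kA_k\lesssim1$.

Finally, $F+K^{-1}\sum_{i\le K}c_i$ is strongly monotone and vanishes at $\bar\omega$. Equation (11) gives

$$\mathbb E\|\theta_K-\bar\omega\|^2\lesssim\frac{\mathbb E\|v_K\|^2+\mathbb E\|Z_K\|^2}{K^2}\lesssim\frac1K\lesssim\frac p{nT}.\qquad\square$$
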